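# An optimal hybrid method for general form Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Tikhonov regularization in standard form, one Krylov subspace serves every value of the regularization parameter. With a general regularization matrix $L$ this shift invariance is lost, and the known ways to recover it require a linear solve in every iteration. We show that no solves are needed. We construct a standard form problem in a larger space that reproduces the general form solutions with exponentially small error, and whose Lanczos process uses one product with each of $A$, $A^T$, $L$ and $L^T$ per step. Let $\kappa$ measure the conditioning of the stacked pair $(A,L)$, and put $w=\alpha_0^{-1/2}$ and $\ell=\log(1/\varepsilon)$. The resulting hybrid method computes the solutions for all parameters in $[\alpha_0,1/2]$ to accuracy $\varepsilon$ with $O(\kappa\ell(w+\ell\log w))$ products, where the standard estimates for existing methods give $O(\kappa w\ell^2)$. We prove that no deterministic or randomized algorithm improves on this order. If $\varepsilon\to0$ and $\ell\log w=o(w)$, the whole regularization path has the same worst-case cost as a single solution, including the leading constant.

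## 1. Introduction

Discretized inverse problems lead to large systems $Ax\approx b$ in which $A\in\mathbb R^{m\times n}$ is ill-conditioned and $b$ contains noise. A standard remedy is Tikhonov regularization in general form,

$$x_\alpha=\operatorname*{argmin}_{x\in\mathbb R^n}J_\alpha(x),\qquad J_\alpha(x)=\|Ax-b\|^2+\alpha\|Lx\|^2,\tag{1}$$

where $L$ is, for instance, a discrete gradient [1]. Equivalently,

$$(A^TA+\alpha L^TL)\,x_\alpha=A^Tb .$$

A good value of $\alpha$ is not known in advance. The L-curve criterion inspects the curve $(\|Ax_\alpha-b\|,\|Lx_\alpha\|)$, and the discrepancy principle looks for the point on it where the residual equals the noise level. To apply such rules freely, one wants the whole *regularization path* $\alpha\mapsto x_\alpha$.

For $L=I$ the path comes at no extra cost, because Krylov subspaces are invariant under shifts:

$$\mathcal K_k(A^TA+\alpha I,A^Tb)=\mathcal K_k(A^TA,A^Tb).\tag{2}$$

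Hybrid methods build this subspace once and choose $\alpha$ on the small projected problem [2, 3]. The Projected Newton method of Cornelis, Schenkels and Vanroose [4] uses (2) to change the parameter in every iteration.

For general $L$ the identity (2) fails. The authors of [4] observe that their analysis then breaks down. They leave this case open and suggest the reduction of matrix pairs in [5] as a possible route. Other approaches are of two kinds. The transformation to standard form [6] and joint bidiagonalization [7] recover shift invariance, but each of their steps contains a linear solve, which for large problems is an inner iteration. Generalized Krylov methods [8, 9] avoid solves, but they adapt the subspace to the current parameter, with no guarantee for other values.

This raises a basic question. Using only products with $A$, $L$ and their transposes, can the general form path be computed for the price of one solution?

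In this paper we answer the question by determining the worst-case cost of the path. In the notation of the abstract, one solution at $\alpha_0$ needs $\Theta(\kappa w\ell)$ products. We prove in Theorem 5.5 that the path needs

$$\Theta\big(\kappa w\ell+\kappa\ell^2\log w\big).\tag{3}$$

When $\ell\log w$ is small compared with $w$, which is the situation for small regularization parameters and moderate tolerances, both costs are asymptotic to $\frac12\kappa w\ell$. The path is then free, as it is in standard form. When $\ell\log w$ is large compared with $w$, no method can make it free.

The upper bound comes from a new transformation to standard form that inverts nothing. It applies to any symmetric pencil with one semidefinite and one definite matrix. The lower bound rests on a determinant inequality and covers all adaptive randomized algorithms.

Section 2 fixes the cost model and reviews what existing methods achieve in it. Section 3 constructs the transformation and the resulting *augmented hybrid method*. Its convergence is proved in section 4 and its optimality in section 5. Section 6 lists open questions. Arithmetic is exact throughout.

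## 2. The cost of general form Tikhonov regularization

Problem (1) has a unique solution when the null spaces of $A$ and $L$ intersect trivially. After scaling we may therefore assume

$$\|A\|\le1,\qquad\|L\|\le1,\qquad\|Ax\|^2+\|Lx\|^2\ge\kappa^{-2}\|x\|^2\quad\text{for all }x.\tag{4}$$

We measure errors in the energy norm $\|x\|_\alpha^2=\|Ax\|^2+\alpha\|Lx\|^2$. It satisfies

$$J_\alpha(x)-J_\alpha(x_\alpha)=\|x-x_\alpha\|_\alpha^2,\qquad\|x_\alpha\|_\alpha\le\|b\|.$$

A vector $\hat x_\alpha$ has *accuracy $\varepsilon$* if

$$\|\hat x_\alpha-x_\alpha\|_\alpha\le\varepsilon\|b\|.\tag{5}$$

Throughout the paper,

$$\kappa\ge2,\qquad0<\alpha_0\le\tfrac14,\qquad0<\varepsilon\le\tfrac1{100},\qquad w=\alpha_0^{-1/2},\qquad\ell=\log(1/\varepsilon).$$

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript indicates otherwise.

An *algorithm* receives $b$, the dimensions and the numbers $\kappa,\alpha_0,\varepsilon$. It accesses $A$ and $L$ only through products of $A$, $A^T$, $L$ and $L^T$ with vectors of its choice. It may be adaptive and randomized, and all other computation is free.

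For a set $\mathcal I$ of parameters, consider algorithms that use at most $k$ products with each of the four matrices and return a family $(\hat x_\alpha)_{\alpha\in\mathcal I}$. We require that, for every problem of any size obeying (4), with probability at least $1/2$ the bound (5) holds on all of $\mathcal I$. Let $\mathcal N(\mathcal I)$ be the least $k$ for which this is possible. We compare

$$\mathcal N_{\rm one}=\mathcal N(\{\alpha_0\})\qquad\text{and}\qquad\mathcal N_{\rm path}=\mathcal N([\alpha_0,1/2]).$$

By (4), the spectrum of $A^TA+\alpha L^TL$ lies in $[\alpha\kappa^{-2},1+\alpha]$ for $\alpha\le1$. Conjugate gradients therefore give $\mathcal N_{\rm one}=O(\kappa w\ell)$. Lower bounds of Chebyshev type for a single system are classical for deterministic algorithms [10], and are also known for randomized ones [11].

For the path there are two reference methods.

- **Inner-outer iteration.** Joint bidiagonalization needs $O(w\ell)$ outer steps. Each solves a least squares problem with the stacked matrix, which takes $O(\kappa\ell)$ products at tolerance $\varepsilon$; see [12] for a discussion of this cost. Relaxing the inner tolerances as in [13] changes the estimate only by a constant factor.
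- **Snapshots.** Reduced bases spanned by solutions at logarithmically spaced parameters converge exponentially [14]. One needs $O(\ell)$ snapshots per dyadic interval, and so $O(\ell\log w)$ in all. The snapshot at $\alpha$ costs $O(\kappa\ell\alpha^{-1/2})$ products.

Both estimates amount to $O(\kappa w\ell^2)$, and we know of no better bound in the literature. The bound (3) is smaller by a factor of order $\min\{\ell,\,w/\log w\}$. It charges for the hardest system once, and for each snapshot only as much as a solve at $\alpha=1$.

It will be convenient to have a positive definite penalty. Let $M$ be symmetric with $0<\mu I\preceq M\preceq\Lambda I$. For $a>0$ define

$$P_a=A^TA+aM,\qquad x^{(a)}=P_a^{-1}A^Tb,\qquad\|x\|_{P_a}^2=x^TP_ax.\tag{6}$$

Problem (1) is the case

$$M=A^TA+L^TL,\qquad\mu=\kappa^{-2},\qquad\Lambda=2,\qquad a=\frac{\alpha}{1-\alpha}.\tag{7}$$

Indeed, then $P_a=(1+a)(A^TA+\alpha L^TL)$ and $x_\alpha=(1+a)x^{(a)}$, so relative energy errors are the same in (1) and (6). If $\alpha\in[\alpha_0,1/2]$, then $a\in[\alpha_0,1]$.

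## 3. Augmented hybrid method

We couple $x$ to a few auxiliary vectors and penalize the plain Euclidean norm of all unknowns, with a parameter $\zeta$. Eliminating the auxiliary vectors turns this penalty into $\zeta x^T(\varphi(\zeta)I+\rho(\zeta)M)x$ for two scalar functions $\varphi$ and $\rho$. The couplings are chosen so that $\varphi$ is exponentially small while the singular values barely grow.

Auxiliary variables are a familiar way to linearize rational matrix problems [15], and they replace an inner minimization in Car–Parrinello dynamics [16]. What matters here is that all auxiliary vectors share a single product with $M$.

### 3.1. Extrapolation weights

We use the weights of polynomial extrapolation from Chebyshev points. Weights of the same kind appear in exponentially accurate sigma-delta quantization [17]. Fix an integer $N\ge2$ and numbers $0<\eta\le1$ and $\tau>0$. For $j=0,\dots,N$ put

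$$u_j=\frac{\cosh(\eta/N)-\cos(j\pi/N)}{2\tau},\qquad c_j=\prod_{i\ne j}\frac{u_i}{u_i-u_j},\tag{8}$$

and define

$$\varphi(\zeta)=1-\sum_{j=0}^N\frac{c_j}{1+\zeta u_j}.$$

**Lemma 3.1.** *We have $(-1)^jc_j>0$, $\sum_j|c_j|=\cosh\eta$ and $0<1/u_j\le4\tau N^2/\eta^2$. Moreover $\varphi(0)=0$, and $0\le\varphi\le4^{-N}$ on $[0,\tau]$.*

*Proof.* The nodes are positive and increasing, which gives the signs of the $c_j$. The bound on $1/u_j$ follows from $\cosh s-1\ge s^2/2$.

The number $c_j$ is the value at $0$ of the $j$th Lagrange polynomial for these nodes. Let $T_N$ be the Chebyshev polynomial. The polynomial $u\mapsto T_N(\cosh(\eta/N)-2\tau u)$ equals $(-1)^j$ at $u_j$ and $\cosh\eta$ at $0$. Hence $\sum_j(-1)^jc_j=\cosh\eta$.

Next,

$$\varphi(\zeta)=\prod_{j=0}^N\frac{\zeta u_j}{1+\zeta u_j},$$

because both sides tend to $1$ at infinity and have the same simple poles $-1/u_j$, with residues $-c_j/u_j$. Finally, use the identity

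$$\prod_{j=0}^N\big(\cosh s-\cos(j\pi/N)\big)=2^{1-N}\sinh s\,\sinh Ns .$$

For $0\le\zeta\le\tau$ it gives

$$0\le\varphi(\zeta)\le\prod_j\tau u_j=4^{-N}\sinh(\eta/N)\sinh\eta\le4^{-N}.\qquad\square$$

### 3.2. Transformation to standard form

Suppose that we want to solve (6) for all $a\le a_1$. Take $\tau=2\mu a_1$ in (8). Put $d_j=\mu$ for even $j$ and $d_j=\Lambda$ for odd $j$, and define

$$G_j=c_j\Big(\frac{M}{d_j}-I\Big),\qquad\rho(\zeta)=\sum_{j=0}^N\frac{c_j}{d_j(1+\zeta u_j)}.$$

Both factors of $G_j$ have sign $(-1)^j$. Every $G_j$ is therefore positive semidefinite, although the weights alternate.

For $\xi=(x,y_0,\dots,y_N)\in\mathbb R^{(N+2)n}$ define

$$\mathcal A\xi=\Big(Ax,\ u_0^{-1/2}(G_0^{1/2}x-y_0),\ \dots,\ u_N^{-1/2}(G_N^{1/2}x-y_N)\Big),$$

and let $\mathbf b=(b,0,\dots,0)$. The *augmented problem* is the standard form problem

$$\xi_\zeta=\operatorname*{argmin}_\xi\ \|\mathcal A\xi-\mathbf b\|^2+\zeta\|\xi\|^2.\tag{9}$$

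We call $x$ the *first block* of $\xi$. The square roots serve only for the analysis and are never computed.

**Lemma 3.2.** *For $\zeta\ge0$,*

$$I+\sum_j\frac{G_j}{1+\zeta u_j}=\varphi(\zeta)I+\rho(\zeta)M,\qquad\frac{1-\varphi(\zeta)}{\mu}\le\rho(\zeta)\le\frac{\cosh\eta}{\mu}.\tag{10}$$

*For $\zeta>0$ let $K_\zeta=A^TA+\zeta\rho(\zeta)M+\zeta\varphi(\zeta)I$. Then*

$$\min_{y_0,\dots,y_N}\ \xi^T(\mathcal A^T\mathcal A+\zeta I)\xi=x^TK_\zeta x,\tag{11}$$

*and the first block of $\xi_\zeta$ is $K_\zeta^{-1}A^Tb$.*

*Proof.* The identity in (10) follows from the definitions. The inequalities follow from $c_j/\mu\le c_j/d_j\le|c_j|/\mu$.

For every vector $g$ and every $u>0$,

$$\min_y\ \big(u^{-1}\|g-y\|^2+\zeta\|y\|^2\big)=\frac{\zeta\|g\|^2}{1+\zeta u}.$$

Applying this with $g=G_j^{1/2}x$ and using (10) gives (11). Thus $K_\zeta$ is the Schur complement of $\mathcal A^T\mathcal A+\zeta I$ on the first block. The last claim follows since $\mathcal A^T\mathbf b=(A^Tb,0,\dots,0)$. $\square$

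We write $s_1\ge s_2\ge\dots$ for singular values, extended by zeros. The main result of this section is the following.

**Theorem 3.3.** *For each $a\in(0,a_1]$, the scalar equation $\zeta\rho(\zeta)=a$ has a root $\zeta(a)\in[\mu a/\cosh\eta,\,2\mu a]$. The first block $x$ of $\xi_{\zeta(a)}$ satisfies*

$$\|x-x^{(a)}\|_{P_a}\le2\cdot4^{-N}\|x^{(a)}\|_{P_a}.\tag{12}$$

*Furthermore, for all $i$,*

$$s_i(\mathcal A)^2\le s_i(A)^2+E,\qquad E=13\Lambda N^2a_1/\eta^2.\tag{13}$$

*Proof.* By (10), $\zeta\rho(\zeta)\le a$ at $\zeta=\mu a/\cosh\eta$. At $\zeta=2\mu a\le\tau$ we have $\zeta\rho(\zeta)\ge2a(1-4^{-N})\ge a$. A root exists by continuity.

At this root $K_\zeta=P_a+\zeta\varphi(\zeta)I$. Since $\zeta I\preceq2\mu aI\preceq2P_a$, we obtain

$$P_a\preceq K_\zeta\preceq(1+2\cdot4^{-N})P_a.\tag{14}$$

Hence $\|I-P_a^{1/2}K_\zeta^{-1}P_a^{1/2}\|\le2\cdot4^{-N}$, which proves (12).

Let $\Gamma$ be the matrix obtained by stacking the $G_j^{1/2}$. By (10) at $\zeta=0$,

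$$\big\|[\Gamma,-I]\big\|^2=\Big\|I+\sum_jG_j\Big\|=\rho(0)\|M\|\le\frac{\Lambda\cosh\eta}{\mu}.$$

Together with Lemma 3.1 this gives

$$\|\mathcal A\xi\|^2\le\|Ax\|^2+\frac{4\tau N^2}{\eta^2}\,\frac{\Lambda\cosh\eta}{\mu}\|\xi\|^2\le\|Ax\|^2+E\|\xi\|^2,$$

because $8\cosh1<13$. The min-max principle yields (13). $\square$

Note that $E$ does not depend on $\mu$. If $\Lambda N^2a_1$ is small compared with $\|A\|^2$, then (9) is about as well conditioned as the standard form problem for $A$ itself with parameter $\mu a$.

### 3.3. The algorithm

Problem (9) has $N+2$ blocks, but a Krylov step for it needs no more products than a step for (6).

**Lemma 3.4.** *After $A^Tb$ has been formed, $k$ steps of the Lanczos process for $\mathcal A^T\mathcal A$ with starting vector $\mathcal A^T\mathbf b$ require only the vectors $A^TAx$ and $Mx$ for the first blocks $x$ of the $k$ Lanczos vectors. In the case (7), this is one product with each of $A$, $A^T$, $L$ and $L^T$ per step.*

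*Proof.* Represent the vector $(x,G_0^{1/2}z_0,\dots,G_N^{1/2}z_N)$ by the tuple $(x,z_0,\dots,z_N)$. The starting vector is represented by $(A^Tb,0,\dots,0)$. Multiplication by $\mathcal A^T\mathcal A$ acts on tuples by

$$x'=A^TAx+\sum_ju_j^{-1}G_j(x-z_j),\qquad z_j'=u_j^{-1}(z_j-x).\tag{15}$$

The inner product of two represented vectors is $x^T\tilde x+\sum_jz_j^TG_j\tilde z_j$.

By induction, each $z_j$ in a Lanczos vector is a known linear combination of the first blocks of earlier Lanczos vectors. Each $G_j$ is a linear combination of $M$ and $I$. So every product with $G_j$ that occurs is a linear combination of first blocks and of their images under $M$. $\square$

By (2), applied to $\mathcal A$, one Lanczos run serves all $a\le a_1$. For small parameters one run suffices. Since $E$ grows with $a_1$, we cover the full range by several runs.

> **Algorithm 1** (Augmented hybrid method). **Input:** $A,L,b,\kappa,\alpha_0,\varepsilon$.
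>
> 1. Take $M,\mu,\Lambda$ from (7). Set $\eta=1$, $N=\lceil\log_4(4/\varepsilon)\rceil$ and $V=\{0\}$.
> 2. For $i=0,1,\dots,\lceil\log_2w\rceil-1$:
>    - compute the nodes and weights (8) with $a_1=4^{-i}$ and $\tau=2\mu a_1$;
>    - perform $k_i=\big\lceil2\kappa\sqrt{4^i+26N^2}\,\log(4/\varepsilon)\big\rceil$ Lanczos steps by means of (15), stopping early if the Krylov subspace becomes invariant;
>    - add the first blocks of the Lanczos vectors to the subspace $V$.
> 3. For every $\alpha$, return $\hat x_\alpha=\operatorname{argmin}_{x\in V}J_\alpha(x)$.

The images under $A$ and $L$ of the vectors spanning $V$ are already known, so step 3 needs no further products.

## 4. Proof of convergence

We first analyze a single run. Large singular values are treated by the usual argument for outlying eigenvalues [18].

**Theorem 4.1.** *Let $V_k\subset\mathbb R^n$ consist of the first blocks of the vectors in $\mathcal K_k(\mathcal A^T\mathcal A,\mathcal A^T\mathbf b)$. For all $a\in(0,a_1]$ and all integers $0\le r\le k$,*

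$$\min_{x\in V_k}\|x-x^{(a)}\|_{P_a}\le\Big(2\cdot4^{-N}+2e^{-2(k-r)\operatorname{arsinh}y}\Big)\|x^{(a)}\|_{P_a},$$

*where*

$$y=\sqrt{\frac{\mu a}{(s_{r+1}(A)^2+E)\cosh\eta}}\,.$$

*Proof.* Put $\zeta=\zeta(a)$, $B=\mathcal A^T\mathcal A+\zeta I$ and $\bar\lambda=s_{r+1}(A)^2+E$. By (13), at most $r$ eigenvalues $\lambda_i$ of $\mathcal A^T\mathcal A$ exceed $\bar\lambda$. The polynomial

$$p(\lambda)=\frac{T_{k-r}(1-2\lambda/\bar\lambda)}{T_{k-r}(1+2\zeta/\bar\lambda)}\prod_{\lambda_i>\bar\lambda}\frac{\lambda_i-\lambda}{\lambda_i+\zeta}$$

has degree at most $k$ and satisfies $p(-\zeta)=1$. We have $\zeta/\bar\lambda\ge y^2$ and $1+2y^2=\cosh(2\operatorname{arsinh}y)$. So on the spectrum of $\mathcal A^T\mathcal A$,

$$|p|\le\delta:=2e^{-2(k-r)\operatorname{arsinh}y}.$$

The vector $\hat\xi=\xi_\zeta-p(\mathcal A^T\mathcal A)\xi_\zeta$ lies in the Krylov subspace, and $\|\hat\xi-\xi_\zeta\|_B\le\delta\|\xi_\zeta\|_B$.

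By (11) and (14), the $P_a$-norm of the first block of any vector is at most the $B$-norm of that vector. Also, by (14),

$$\|\xi_\zeta\|_B^2=b^TAK_\zeta^{-1}A^Tb\le b^TAP_a^{-1}A^Tb=\|x^{(a)}\|_{P_a}^2.$$

The first blocks of $\hat\xi$ and $\xi_\zeta$ thus differ by at most $\delta\|x^{(a)}\|_{P_a}$ in the $P_a$-norm. Adding (12) finishes the proof. $\square$

**Theorem 4.2.** *Assume (4).*

*(i) Algorithm 1 satisfies $\|\hat x_\alpha-x_\alpha\|_\alpha\le\varepsilon\|x_\alpha\|_\alpha$ for every $\alpha\in[\alpha_0,1/2]$. It uses $O(\kappa\ell(w+\ell\log w))$ products.*

*(ii) Suppose that $s_j(A)\le j^{-\nu}$ for all $j$, where $\nu>0$. With suitable run lengths $k_i$, the same accuracy is reached with $O_\nu\big((\kappa w\ell)^{1/(1+\nu)}+\kappa\ell^2\log w\big)$ products.*

*(iii) If $\varepsilon\to0$ and $\ell\log w=o(w)$, the same accuracy is reached with $(\frac12+o(1))\kappa w\ell$ products with each matrix, uniformly in $\kappa$.*

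*Proof.* The intervals $[4^{-i-1},4^{-i}]$ of the runs cover $[\alpha_0,1]$. Let $a$ lie in the $i$th interval. In run $i$ we have $E=26N^24^{-i}$. Since $4\cosh1<9$, the number $y$ in Theorem 4.1 is at least

$$y_i=\frac1{3\kappa\sqrt{4^is_{r+1}(A)^2+26N^2}}.$$

As $y_i\le1$, we have $\operatorname{arsinh}y_i\ge3y_i/4$. Also $2\cdot4^{-N}\le\varepsilon/2$. Hence the relative error is at most $\varepsilon$ once

$$k_i\ge r+2\kappa\sqrt{4^is_{r+1}(A)^2+26N^2}\,\log(4/\varepsilon)\tag{16}$$

for some $r$. This bound passes to $\hat x_\alpha$, which is the best approximation of $x_\alpha$ from $V$ in the energy norm.

For (i), take $r=0$. Since $N=O(\ell)$, we have $k_i=O(\kappa\ell(2^i+\ell))$, and we sum over $i$.

For (ii), take $r=\lceil(\kappa\ell2^i)^{1/(1+\nu)}\rceil$. Then (16) holds with $k_i=O(r+\kappa\ell^2)$, and we sum again.

For (iii), fix $\eta\in(0,1]$ and perform one run with this $\eta$ and with $a_1=\eta^3/N^2$, so that $E=26\eta$. The hypothesis forces $w\to\infty$, and eventually $\alpha_0\le a_1$. By Theorem 4.1 with $r=0$, this run covers all $a\in[\alpha_0,a_1]$ after

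$$\Big(\tfrac12\sqrt{(1+26\eta)\cosh\eta}+o(1)\Big)\kappa w\ell$$

steps. The first $\lceil\log_4(1/a_1)\rceil$ runs of Algorithm 1 cover $[a_1,1]$ with $O_\eta(\kappa\ell^2\log\ell)$ products. Eventually $\ell\le w$, so this is $o(\kappa w\ell)$. Now let $\eta\to0$. $\square$

Any parameter choice rule can now be applied to the projected problem on $V$. For the noise constrained problem of [4] in general form,

$$\min_x\ \|Lx\|\quad\text{subject to}\quad\|Ax-b\|=\sigma,\tag{17}$$

the resulting error does not depend on the slope of the discrepancy curve.

**Corollary 4.3.** *Suppose that*

$$\|Ax_{\alpha_0}-b\|+\varepsilon\|b\|\le\sigma\le\|Ax_{1/2}-b\|-\varepsilon\|b\|.$$

*Then $\|A\hat x_\alpha-b\|=\sigma$ for some $\alpha\in[\alpha_0,1/2]$. For every such $\alpha$ and every solution $x^*$ of (17),*

$$\|\hat x_\alpha-x^*\|_\alpha\le2\varepsilon\|b\|.$$

*Proof.* The function $\alpha\mapsto\|A\hat x_\alpha-b\|$ is continuous and lies within $\varepsilon\|b\|$ of $\|Ax_\alpha-b\|$. It therefore takes the value $\sigma$. At such a point $\hat x_\alpha$ is feasible for (17), so $J_\alpha(x^*)\le J_\alpha(\hat x_\alpha)$. This means that $\|x^*-x_\alpha\|_\alpha\le\|\hat x_\alpha-x_\alpha\|_\alpha\le\varepsilon\|b\|$, and the triangle inequality gives the claim. $\square$

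The runs proceed from large to small parameters. They can be stopped as soon as the root is bracketed, so $\alpha_0$ need not be known in advance.

**Remark 4.4.** Theorem 4.1 uses $A$ and $b$ only through the normal equations. It holds for every family $(C+aM)x=f$ with $C$ positive semidefinite and $f$ arbitrary, for example with a stiffness matrix $C$ and a mass matrix $M$.

**Remark 4.5.** For an individual pair $(A,L)$, the reference point $\alpha=1$ in (7) may be replaced by any $\bar\alpha$. Take $M=A^TA+\bar\alpha L^TL$, $a=\alpha/(\bar\alpha-\alpha)$, $\eta=1$ and $a_1=N^{-2}$, and let $\mu,\Lambda$ be the extreme eigenvalues of $M$. One run then covers $[\alpha_0,\bar\alpha/(N^2+1)]$ in

$$O\Big(\ell\sqrt{\operatorname{cond}(M)\,\bar\alpha/\alpha_0}\Big)$$

steps. If the condition number of $A^TA+\alpha L^TL$ grows like $1/\alpha$ on $[\alpha_0,\bar\alpha]$, this has the order of the Chebyshev bound for the single system at $\alpha_0$.

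## 5. Proof of optimality

We introduce two model problems on a binary tree and show that the subspaces reachable by few products approximate their solutions badly. We then reduce arbitrary algorithms to such subspaces.

### 5.1. Two model problems

Let $F$ be the real Hilbert space with an orthonormal basis indexed by the finite words in the letters $0$ and $1$. Let $e$ be the basis vector of the empty word, and let $S_0,S_1$ be the isometries that prepend a letter. For $z\in\mathbb R^2$ put $S_z=z_0S_0+z_1S_1$. Then $S_z^TS_{z'}=(z\cdot z')I$ and $S_z^Te=0$.

For $|z|<1$ the vector $v_z=\sum_{j\ge0}S_z^je$ satisfies

$$(I-S_z)v_z=e,\qquad S_{z'}^Tv_z=(z\cdot z')v_z,\qquad\langle v_z,v_{z'}\rangle=\frac1{1-z\cdot z'}.\tag{18}$$

These are the standard joint eigenvectors of the backward shifts on Fock space [19].

Both model problems have $L_0:F\to F$ and

$$A_0:F\to F\oplus\mathbb R,\qquad A_0x=\big(\tfrac12(I-S^T)x,\ \gamma\langle x,e\rangle\big),\qquad b_0=(0,1).$$

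**Problem I.** Put $t=\exp(-2\operatorname{arsinh}(1/(\kappa w)))$, so that $(1-t)^2/(4t)=\alpha_0/\kappa^2$. Take

$$S=S_0,\qquad\gamma=\sqrt{\frac{1-t}{4t}},\qquad L_0=\kappa^{-1}I.$$

**Problem II.** Put $\theta=1-\sqrt2/\kappa$, $\beta=\sqrt{1-\theta^2}$ and $S_\pm=\theta S_0\pm\beta S_1$. Take

$$S=S_+,\qquad\gamma=\beta/2,\qquad L_0=\tfrac12(I-S_-^T).$$

Problem I is a version of the classical chain example for a single system. In Problem II, $A_0$ and $L_0$ are difference operators in two nearby directions of the tree.

**Lemma 5.1.** *Both problems satisfy (4). In Problem I, $x_{\alpha_0}=v_{(t,0)}/(2\gamma)$. In Problem II, for $\alpha=q^2$ with $0<q\le1$,*

$$x_\alpha=\frac{2\,v_{z(q)}}{\beta(1+2q)},\qquad z(q)=\Big(\theta,\ \beta\,\frac{1-q}{1+q}\Big),\qquad\|x_\alpha\|\ge\frac{\kappa}{3\sqrt2}.$$

*Proof.* Since $t\ge e^{-1/2}>1/3$, we have $\gamma^2\le1/2$ in both problems. Using $\|S^Tx\|^2\le\|x\|^2-\langle x,e\rangle^2$, we get

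$$\|A_0x\|^2\le\tfrac12\|x\|^2+\tfrac12\|S^Tx\|^2+\gamma^2\langle x,e\rangle^2\le\|x\|^2.$$

Clearly $\|L_0\|\le1$. The last condition in (4) is immediate in Problem I. In Problem II the parallelogram law gives

$$\|A_0x\|^2+\|L_0x\|^2\ge\tfrac12\|x-\theta S_0^Tx\|^2\ge\tfrac12(1-\theta)^2\|x\|^2=\kappa^{-2}\|x\|^2.$$

Write $H_\alpha=A_0^TA_0+\alpha L_0^TL_0$, and note that $A_0^Tb_0=\gamma e$. In Problem I, the vector $v=v_{(t,0)}$ satisfies $S_0v=(v-e)/t$. Therefore

$$H_{\alpha_0}v=\tfrac14(1-t)(v-S_0v)+\gamma^2e+\frac{(1-t)^2}{4t}\,v=2\gamma^2e.$$

In Problem II, let $v=v_{z(q)}$. By (18),

$$(I-S_+^T)v=\frac{2\beta^2q}{1+q}\,v,\qquad(I-S_-^T)v=\frac{2\beta^2}{1+q}\,v.$$

Since $(S_++qS_-)/(1+q)=S_{z(q)}$, it follows that

$$4H_\alpha v=2\beta^2q\,(I-S_{z(q)})v+\beta^2e=\beta^2(1+2q)e.$$

This proves both formulas. The norm bound follows from $\|v_{z(q)}\|\ge1/\beta$ and $\beta^2\le2\sqrt2/\kappa$. $\square$

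In Problem II the first coordinate of $z(q)$ does not depend on $q$. The whole path thus lies in one eigenspace of $S_0^T$, whose eigenvalue $\theta$ is close to $1$ for large $\kappa$. This is the source of the second term in (3).

### 5.2. Reachable subspaces

Start from $W=\operatorname{span}\{e\}$. A *step* replaces $W$ by $W+\operatorname{span}\{S_zv\}$ for some $v\in W$ and $z\in\mathbb R^2$.

A subspace reachable in $s$ steps has dimension at most $s+1$ and involves only words of length at most $s$. It is invariant under $S_0^T$ and $S_1^T$, because $S_i^TS_zv=z_iv$.

It follows that $A_0W\subset W\oplus\mathbb R$ and $L_0W\subset W$. Applying $A_0^T$ to a vector in $W\oplus\mathbb R$, or $L_0^T$ to a vector in $W$, requires at most one further step. In Problem I, $L_0^T$ requires none.

A step acts on all levels of the tree at once, so one cannot count steps level by level. We use a determinant instead. A determinantal argument of a different, probabilistic kind was used for principal component analysis in [20].

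**Lemma 5.2.** *Let $W$ be reachable, and let $X$ be a $d$-dimensional subspace of $\ker(S_0^T-\theta I)$. Suppose that $\operatorname{dist}(x,W)\le\delta\|x\|$ for all $x\in X$, where $\delta\le1/2$. Then*

$$\theta^{\dim W}\le(2\delta)^d.$$

*Proof.* Let $\Psi=(\theta I-S_0^T)(I-\theta S_0^T)^{-1}$. This is a contraction, since

$$\|(I-\theta S_0^T)v\|^2-\|(\theta I-S_0^T)v\|^2=(1-\theta^2)\big(\|v\|^2-\|S_0^Tv\|^2\big)\ge0.$$

The restriction of $S_0^T$ to $W$ is nilpotent. Hence $\Psi$ maps $W$ to itself, with determinant $\theta^{\dim W}$.

Let $\Pi$ be the orthogonal projection onto $W$. For $x\in X$ we have $\Psi x=0$ and $\|\Pi x\|\ge\|x\|/2$. Thus $\Pi X$ has dimension $d$, and

$$\|\Psi\Pi x\|=\|\Psi(\Pi x-x)\|\le\delta\|x\|\le2\delta\|\Pi x\|.$$

So $\Psi|_W$ has $d$ singular values at most $2\delta$, and the others are at most $1$. Their product is the determinant. $\square$

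We write $\operatorname{dist}_\alpha$ for distance in the energy norm.

**Lemma 5.3.** *Let $W$ be reachable in $s$ steps.*

*(i) If $\operatorname{dist}_{\alpha_0}(x_{\alpha_0},W)\le3\varepsilon$ in Problem I, then*

$$s+1\ge\tfrac12\kappa w(\ell-\log9).$$

*(ii) Suppose that $\ell\ge50\log w$. Put $d=\lceil\ell\log w/(4\pi^2)\rceil$, $h=2\pi^2/\ell$ and $\alpha_j=\alpha_0e^{2jh}$ for $0\le j<d$. These parameters lie in $[\alpha_0,1/2]$. If $\operatorname{dist}_{\alpha_j}(x_{\alpha_j},W)\le3\varepsilon$ for all $j$ in Problem II, then*

$$s+1\ge\frac{\kappa\ell^2\log w}{24\pi^2}.$$

*Proof.* (i) The part of $x_{\alpha_0}$ on words longer than $s$ is orthogonal to $W$. Hence

$$9\varepsilon^2\ge\frac{\alpha_0}{\kappa^2}\cdot\frac{t^{2(s+1)}}{4\gamma^2(1-t^2)}=\frac{t^{2(s+1)}}{4(1+t)}\ge\frac{t^{2(s+1)}}8.$$

So $t^{s+1}\le9\varepsilon$. The claim follows from $\log(1/t)\le2/(\kappa w)$.

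(ii) Since $2(d-1)h<\log w$, we have $\alpha_j\le1/w\le1/2$. Put $q_j=\sqrt{\alpha_j}$ and $f_j=x_{\alpha_j}/\|x_{\alpha_j}\|$. By (4), $\|\cdot\|\le\kappa w\|\cdot\|_{\alpha_j}$. Lemma 5.1 therefore gives

$$\operatorname{dist}(f_j,W)\le9\sqrt2\,\varepsilon w\le13\varepsilon w.$$

By (18), $\langle f_i,f_j\rangle=2\sqrt{q_iq_j}/(q_i+q_j)$. Cauchy's determinant formula shows that the distance from $f_j$ to the span of the other $f_i$ equals

$$\prod_{i\ne j}\frac{|q_i-q_j|}{q_i+q_j}\ \ge\ \prod_{r\ge1}\tanh^2\frac{rh}2\ \ge\ \exp\Big(\frac2h\int_0^\infty\log\tanh\frac u2\,du\Big)=e^{-\ell/4}.$$

Here we used that the integral equals $-\pi^2/4$.

Thus $X=\operatorname{span}\{f_j\}$ has dimension $d$, and the coefficients of any $x\in X$ in this basis are at most $e^{\ell/4}\|x\|$ in modulus. As $d\le\ell w$, we obtain $\operatorname{dist}(x,W)\le\delta\|x\|$ with

$$\delta=13\ell w^2e^{-3\ell/4}.$$

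The assumption $\ell\ge50\log w>34$ gives $w^2\le e^{0.04\ell}$ and $26\ell\le e^{0.21\ell}$. Hence $2\delta\le e^{-\ell/2}$. Since $X\subset\ker(S_0^T-\theta I)$, Lemma 5.2 yields

$$(s+1)\log(1/\theta)\ge d\ell/2.$$

Finally, $\log(1/\theta)\le3/\kappa$ for $\kappa\ge2$. $\square$

### 5.3. From subspaces to algorithms

An algorithm may query vectors outside the span of what it has seen. Hiding a problem by random rotations to make such queries useless is a standard device [11, 21]. We need a version that retains the exact number of steps.

**Lemma 5.4.** *Suppose that $\mathcal N(\mathcal I)\le k$. Fix a model problem and finitely many parameters in $\mathcal I$. Then there is a subspace $W$ with $\operatorname{dist}_\alpha(x_\alpha,W)\le3\varepsilon$ for each of these parameters. It is reachable in $k$ steps for Problem I, and in $2k$ steps for Problem II.*

*Proof.* *Truncation.* Let $F_R$ be the span of the words of length at most $R$, where $R>2k$. It is invariant under $S_0^T$ and $S_1^T$. The model therefore restricts to a finite problem

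$$A_R:F_R\to F_R\oplus\mathbb R,\qquad L_R:F_R\to F_R,$$

which satisfies (4). Its solution $x_\alpha^R$ is the energy projection of $x_\alpha$ onto $F_R$. Choose $R$ so large that $\|x_\alpha^R-x_\alpha\|_\alpha\le\varepsilon$ for the given parameters. On words shorter than $R$, the transposes $A_R^T,L_R^T$ agree with $A_0^T,L_0^T$.

*Randomization.* Let $\omega\in\mathbb R^D$ be a unit vector. Run the algorithm on

$$A=Q_Y(A_R\otimes I_D)Q_X^T,\qquad L=Q_Z(L_R\otimes I_D)Q_X^T,\qquad b=Q_Y(b_0\otimes\omega),$$

where $Q_X,Q_Y,Q_Z$ are independent Haar orthogonal matrices. This problem satisfies (4), and its solutions are $Q_X(x_\alpha^R\otimes\omega)$.

We reveal the three matrices only as needed. To answer a query, we pull it back by the appropriate $Q^T$, apply the unrotated matrix, and push the result forward. At the end we also pull back the outputs $\hat x_\alpha$ at the given parameters.

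At each moment, each $Q$ is known on a subspace $U$. By invariance of Haar measure, its restriction to $U^\perp$ is conditionally a uniformly distributed isometry onto $(QU)^\perp$. So the component of a new pullback in $U^\perp$ has a uniformly distributed direction. It can be generated by projecting a fresh standard Gaussian vector $g$ onto $U^\perp$ and rescaling. The pullback then lies in $U+\operatorname{span}\{g\}$.

Draw in advance all Gaussian vectors that might be needed. View each as a matrix with $D$ columns, and let $\mathcal E\subset\mathbb R^D$ be the span of all their rows. We claim that at all times the three known subspaces satisfy

$$U_X,U_Z\subset W\otimes\omega+F_R\otimes\mathcal E,\qquad U_Y\subset(W\oplus\mathbb R)\otimes\omega+(F_R\oplus\mathbb R)\otimes\mathcal E,\tag{19}$$

with $W$ reachable. This holds initially with $W=\operatorname{span}\{e\}$. A pullback preserves (19), because $g$ lies in the second summand. The unrotated matrices act only on the first tensor factor, so they map second summands to second summands. On the first summand, a product with $A^T$ or $L^T$ requires at most one step, and in Problem I a product with $L^T$ requires none. This proves (19) with the stated number of steps.

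*Conclusion.* By (19), $Q_X^T\hat x_\alpha\in v_\alpha\otimes\omega+F_R\otimes\mathcal E$ for some $v_\alpha\in W$. Let $\omega'$ be the projection of $\omega$ onto $\mathcal E^\perp$. Contracting the second tensor factor with $\omega'/\|\omega'\|$ does not increase the energy norm. Hence the error of $\hat x_\alpha$ is at least

$$\|\omega'\|\,\|v_\alpha-x_\alpha^R\|_\alpha.$$

The distribution of $\mathcal E$ is rotation invariant, and its dimension is bounded independently of $D$. For large $D$ we therefore have $\|\omega'\|\ge1/2$ with probability greater than $1/2$. In some outcome this holds and the algorithm succeeds. In that outcome $\|v_\alpha-x_\alpha^R\|_\alpha\le2\varepsilon$ for all given parameters, and so $\|v_\alpha-x_\alpha\|_\alpha\le3\varepsilon$. $\square$

We can now prove the main result.

**Theorem 5.5.** *For all $\kappa\ge2$, $\alpha_0\le1/4$ and $\varepsilon\le1/100$,*

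$$\mathcal N_{\rm one}=\Theta(\kappa w\ell),\qquad\mathcal N_{\rm path}=\Theta\big(\kappa\ell\,(w+\ell\log w)\big).$$

*If $\varepsilon\to0$ and $\ell\log w=o(w)$, then both quantities equal $(\frac12+o(1))\kappa w\ell$, uniformly in $\kappa$. The upper bounds are attained by deterministic algorithms.*

*Proof.* The upper bounds are the conjugate gradient bound and Theorem 4.2. Lemmas 5.3(i) and 5.4 give

$$\mathcal N_{\rm path}\ge\mathcal N_{\rm one}\ge\tfrac12\kappa w(\ell-\log9)-1.$$

This proves the asymptotic statement. Since $\ell\ge\log100$ and $\kappa w\ge4$, the right-hand side is also at least $\kappa w\ell/8$.

It remains to obtain the term $\kappa\ell^2\log w$. If $\ell<50\log w$, then $\ell\log w\le50\log^2w\le28w$, so this term is dominated by the first. If $\ell\ge50\log w$, Lemmas 5.3(ii) and 5.4 give

$$3\,\mathcal N_{\rm path}\ge2\,\mathcal N_{\rm path}+1\ge\frac{\kappa\ell^2\log w}{24\pi^2}.\qquad\square$$

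The problems in Lemma 5.4 are very large, and Theorem 5.5 asks for solution vectors. For deterministic algorithms neither feature is needed: the L-curve alone is as expensive as the path, already in the smallest possible order of dimension. The proof uses a resisting oracle in the manner of [10].

**Theorem 5.6.** *Let $\varepsilon\le10^{-4}$ and $K=\kappa\ell(w+\ell\log w)$, and fix $n\ge8K$. Consider the task of computing $\|Ax_\alpha-b\|$ and $\sqrt\alpha\,\|Lx_\alpha\|$ to within $\varepsilon\|b\|$ for all $\alpha\in[\alpha_0,1/2]$. For problems with $n$ unknowns satisfying (4), its deterministic worst-case cost is $\Theta(K)$ products.*

*Proof.* Algorithm 1 gives the upper bound. For the lower bound, suppose that a deterministic algorithm uses at most $k\le K$ products with each matrix. Take a model problem and the parameters of Lemma 5.3 for accuracy $\sqrt\varepsilon$. There are at most $K$ of them. Extend the model by extra coordinates on which $A_0$ is zero and $L_0$ is the identity.

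After $i$ queries we maintain a reachable subspace $W$ and isometries

$$Q_X,Q_Z:W\oplus\mathbb R^i\to\mathbb R^n,\qquad Q_Y:W\oplus\mathbb R\oplus\mathbb R^i\to\mathbb R^{n+1}.$$

We start with $W=\operatorname{span}\{e\}$ and $b=Q_Yb_0$. Given a query, extend the isometries by one extra coordinate, in such a way that the query lies in the range of the relevant one. Pull the query back and apply the model operator. Enlarge $W$ by a step if necessary, extend the isometries arbitrarily, and return the image of the result. The number of steps is bounded as in Lemma 5.4, and $i\le4k$.

At the end let $F'$ be either $W$, or the span of $W$ and the chosen solutions $x_\alpha$. Both spaces are invariant under $S_0^T$ and $S_1^T$, by (18) and Lemma 5.1. Moreover $\dim F'+i\le6k+1+K\le n$.

Restrict the model to $F'$, add $n-\dim F'$ extra coordinates, and complete the isometries to orthogonal maps. This gives two problems satisfying (4). Both are consistent with all answers, since the transposes of the restricted operators are compressions and all computed vectors lie in $W$, up to the extra coordinates. The algorithm returns the same numbers for both.

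Each of the two norms is at most $1$ and differs by at most $2\varepsilon$ between the problems. So the minima of $J_\alpha$ differ by at most $8\varepsilon$. At a chosen parameter, this difference is exactly $\operatorname{dist}_\alpha(x_\alpha,W)^2$. Hence $\operatorname{dist}_\alpha(x_\alpha,W)\le3\sqrt\varepsilon$. Lemma 5.3 applies with $\ell/2$ in place of $\ell$, and the case distinction in the proof of Theorem 5.5 gives $k=\Omega(K)$. $\square$

## 6. Conclusions & outlook

General form Tikhonov regularization can be brought to standard form, up to an exponentially small error, without solving any system that involves $L$. This yields a hybrid method with no inner iterations, whose subspace serves all parameters in the given range. Its number of products is optimal up to an absolute constant. When $\ell\log w$ is small compared with $w$, the whole path, and with it the choice of the parameter, costs asymptotically no more than one solution in the worst case. At higher accuracy an additional $\kappa\ell^2\log w$ products are needed in order of magnitude, so no method reproduces the benefit of (2) at all accuracies.

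Several questions remain. We have not tested the method numerically or analyzed it in floating point arithmetic, although the bound $\sum_j|c_j|\le\cosh1$ excludes large coefficients. Like Chebyshev iteration, the method needs a spectral bound, here $\kappa$, and an adaptive version would be useful. Our optimality statements concern the class (4). For pairs whose condition number grows more slowly than $1/\alpha$, Remark 4.5 gives an upper bound that we have not shown to be sharp. Finally, the optimal cost with several regularization terms, each with its own parameter, is open.

## References

1. P. C. Hansen. *Discrete Inverse Problems: Insight and Algorithms*. SIAM, 2010.
2. D. P. O'Leary and J. A. Simmons. A bidiagonalization-regularization procedure for large scale discretizations of ill-posed problems. *SIAM J. Sci. Stat. Comput.* 2, 1981.
3. J. Chung and S. Gazzola. Computational methods for large-scale inverse problems: a survey on hybrid projection methods. *SIAM Review* 66, 2024. arXiv:2105.07221.
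4. J. Cornelis, N. Schenkels and W. Vanroose. Projected Newton method for noise constrained Tikhonov regularization. *Inverse Problems* 36, 2020. arXiv:1910.08432.
5. M. E. Hochstenbach, L. Reichel and X. Yu. A Golub–Kahan-type reduction method for matrix pairs. *J. Sci. Comput.* 65, 2015.
6. L. Eldén. Algorithms for the regularization of ill-conditioned least squares problems. *BIT* 17, 1977.
7. M. E. Kilmer, P. C. Hansen and M. I. Español. A projection-based approach to general-form Tikhonov regularization. *SIAM J. Sci. Comput.* 29, 2007.
8. J. Lampe, L. Reichel and H. Voss. Large-scale Tikhonov regularization via reduction by orthogonal projection. *Linear Algebra Appl.* 436, 2012.
9. J. Cornelis and W. Vanroose. Projected Newton method for noise constrained $\ell_p$ regularization. *Inverse Problems* 36, 2020. arXiv:2005.02687.
10. A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.
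11. M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
12. M. Bolten, S. P. MacLachlan and M. E. Kilmer. Multigrid preconditioning for regularized least-squares problems. arXiv:2306.11067, 2023.
13. V. Simoncini and D. B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. *SIAM J. Sci. Comput.* 25, 2003.
14. Y. Maday, A. T. Patera and G. Turinici. A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations. *J. Sci. Comput.* 17, 2002.
15. Y. Su and Z. Bai. Solving rational eigenvalue problems via linearization. *SIAM J. Matrix Anal. Appl.* 32, 2011.
16. R. Car and M. Parrinello. Unified approach for molecular dynamics and density-functional theory. *Phys. Rev. Lett.* 55, 1985.
17. P. Deift, C. S. Güntürk and F. Krahmer. An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. *Comm. Pure Appl. Math.* 64, 2011.
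18. O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.
19. K. R. Davidson and D. R. Pitts. Invariant subspaces and hyper-reflexivity for free semigroup algebras. *Proc. London Math. Soc.* 78, 1999.
20. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proc. STOC*, 2018.
21. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM* 71, 2024.
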